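# Clustering to Minimize the Sum of Ratios of Diameter to Split: A Near-Quadratic Guarantee in Metric Spaces and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Let *n* objects with metric dissimilarities be partitioned into exactly *k* clusters, where *k* is part of the input. Wang and Chen showed that the ratio of the minimum split to the maximum diameter can be approximated within a factor of 2. We study the criterion that judges each cluster on its own scale: divide its diameter by its own split, and minimize the sum of these ratios. We give a randomized polynomial-time algorithm that is exact when the optimum OPT is below 1 and otherwise returns cost O(OPT² log *n*). Assuming the Strongish Planted Clique Hypothesis, the exponent 2 is best possible, even if any polylogarithmic factor is allowed. Assuming the Exponential Time Hypothesis, there is a constant *c* such that no polynomial-time algorithm has approximation ratio $n^{1/(\log\log n)^c}$, even for points in the plane. This planar lower bound also holds for the Davies–Bouldin index formed from diameters and minimum inter-cluster distances.

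## 1. Introduction

A good cluster has a small *diameter*, the largest dissimilarity inside it, and a large *split*, the smallest dissimilarity between it and the other objects. Wang and Chen [Wang & Chen, 2012] combined the two by maximizing the minimum split divided by the maximum diameter, a quantity also known as the Dunn index [Dunn, 1973]. They solved the case *k* = 2 exactly and gave a metric 2-approximation for larger *k*. The trade-off between the two quantities is also studied in [Delattre & Hansen, 1980; Arutyunova et al, 2024].

This criterion compares the split of one cluster with the diameter of another, so it can still dissect a natural cluster. On a line, take the objects 0 and 1, and very far away a row of *q* ≥ 4 objects with unit spacing. For *k* = 3, the criterion prefers cutting the row in half to keeping it whole, however isolated the row is.

The Normalized Cut [Shi & Malik, 2000], which Wang and Chen used as their benchmark, is built differently: it forms one ratio for each cluster and adds them. So does the Davies–Bouldin index [Davies & Bouldin, 1979]. We ask what can be guaranteed when diameter and split are combined in this way. Write ρ(*C*) for the diameter of *C* divided by its split, and OPT for the least sum of these ratios over partitions into exactly *k* clusters. For metric dissimilarities, we prove the following.

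- **An algorithm (Theorem 4.1).** If some optimal partition has all ratios at most *t*, where *t* ≥ 1, a randomized polynomial-time algorithm achieves approximation ratio O(*t* log *n*). It is exact if all those ratios are below 1. Hence its cost is O(OPT² log *n*) when OPT ≥ 1, and its ratio is always $O(\sqrt{n\log n})$. For Euclidean or Manhattan distances in fixed dimension, it is deterministic and the logarithms disappear.
- **A matching exponent (Theorem 3.2).** Under the Strongish Planted Clique Hypothesis, cost $\mathrm{OPT}^{2-\varepsilon}\,\mathrm{polylog}\,n$ cannot be guaranteed in polynomial time in general metrics. Neither can ratio $k^{1/3-\varepsilon}\,\mathrm{polylog}\,n$.
- **Hardness in the plane (Theorem 3.1).** Under the Exponential Time Hypothesis (ETH), even an almost polynomial ratio is unattainable in the plane. The same holds for the Davies–Bouldin index built from diameters and minimum distances, although the Dunn index, built from the same quantities, has a 2-approximation.

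The ratio ρ(*C*) is not new. It underlies the well-separated collections of [Har-Peled & Rogge, 2021], the one-versus-all margin of [Bressan et al, 2021], and the global separability of [Kuroda et al, 2026]. Those papers concern large separated subsets, recovery from queries, and axioms, respectively. Caraballo et al. [Caraballo et al, 2018] exactly optimize the worst value of a related ratio defined through spanning trees. Sums and norms of cluster costs that do not involve separation are treated in [Charikar & Panigrahy, 2004; Herold et al, 2024]; in particular, the plain sum of diameters has a constant-factor approximation. We know of no earlier approximation guarantee or inapproximability factor for the sum of the ratios ρ(*C*).

Clusters with ρ(*C*) < 1 are known to occur in the single-linkage tree (see [Balcan et al, 2008]), and dynamic programming on that tree is a known tool [Awasthi et al, 2012]. Clusters with larger ratios can cut across the tree. We handle them by refining it with a random hierarchical partition, in the spirit of [Bartal, 1996], using the exponential shifts of [Miller et al, 2013; Miller et al, 2015]. Our lower bounds start from [Manurangsi, 2017] and [Manurangsi et al, 2021].

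Section 2 defines the problem. Section 3 proves the lower bounds, Section 4 gives the algorithm, and Section 5 concludes.

## 2. Preliminaries and Problem Formulation

Let *V* be a set of *n* objects with a metric *d*, and let 2 ≤ *k* < *n*. A *k-partition* has exactly *k* nonempty clusters. For sets *A*, *B*, let *d*(*A*, *B*) be the least distance between them and *d*(*A*) the diameter of *A*. A set is *x-connected* if any two of its objects are joined, within the set, by steps of length at most *x*.

**Definition 2.1.** For ∅ ≠ *C* ⊊ *V*, the *split* is *s*(*C*) = *d*(*C*, *V*∖*C*), and ρ(*C*) = *d*(*C*)/*s*(*C*).

**Definition 2.2.** The problem of minimizing the *sum of ratios of diameter to split*, abbr. SRDS, is

$$\mathrm{OPT}=\min_{P}\ \mathrm{cost}(P),\qquad \mathrm{cost}(P)=\sum_{C\in P}\rho(C),\tag{1}$$

where *P* ranges over the *k*-partitions of *V*.

**Definition 2.3.** The *Davies–Bouldin index* of a *k*-partition *P* is

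$$\mathrm{DB}(P)=\frac1k\sum_{C\in P}R(C),\qquad R(C)=\max_{C'\in P,\ C'\ne C}\frac{d(C)+d(C')}{d(C,C')}.\tag{2}$$

This is the version with diameters and minimum distances (see [Bolshakova & Azuaje, 2003]). We make no claim about the version with centroids. Note that *R*(*C*) ≥ ρ(*C*).

For *x* > 0, let $G_x$ be the graph on *V* whose edges are the pairs at distance less than *x*. A *block* is a component of some $G_x$. A family of sets is *laminar* if any two members are disjoint or nested. Since $G_x$ grows with *x*, the blocks form a laminar family. They include *V* and all singletons, and there are fewer than 2*n* of them.

**Lemma 2.1.** Every set ∅ ≠ *C* ⊊ *V* is a disjoint union of blocks *A*, called its *atoms*, with *s*(*A*) ≥ *s*(*C*) and ρ(*A*) ≤ ρ(*C*). If ρ(*C*) < 1, then *C* is a block.

**Proof.** No edge of $G_{s(C)}$ leaves *C*. Take as atoms the components of this graph that lie in *C*. Each has split at least *s*(*C*) and diameter at most *d*(*C*). If *d*(*C*) < *s*(*C*), there is only one atom. □

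**Lemma 2.2.** In a partition with at least three clusters, merging two closest clusters raises the cost by at most 1. In particular, single linkage gives a *k*-partition of cost at most *n* − *k*.

**Proof.** Let the two clusters be *C* and *C*′, at distance *x*. Both have split *x*. Their union has split at least *x* and diameter at most *d*(*C*) + *x* + *d*(*C*′). The other ratios do not change. Finally, the partition into singletons has cost 0. □

## 3. The Hardness of SRDS

Given an *r*-uniform hypergraph with edge set *E* and an integer 1 ≤ *m* < |*E*|, let *w* be the least size of a union of *m* distinct edges. Computing *w* is the *minimum union* problem [Chlamtáč et al, 2018]. We encode it in a clustering instance. Each edge will supply many clusters of cost zero, provided that we pay for each of its vertices, and edges can share these payments.

### 3.1 A Reduction from Minimum Union

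A *rod* is a set of objects isometric to a finite arithmetic progression on the line. Its *length* is its diameter.

**Lemma 3.1.** Let *B* be a positive integer. If a rod with *kB* + 1 objects meets two clusters of a *k*-partition, then some cluster has ratio at least *B*.

**Proof.** Let η be the spacing of the rod. Every cluster meeting it has split at most η. One of them contains at least *B* + 1 of its objects, and so has diameter at least *B*η. □

**Definition 3.1.** Let 1 ≤ σ ≤ ℓ ≤ *L* ≤ *N* be integers with *L* ≥ 3, and put *k* = *mN* + 1. A *layout* of the hypergraph is a metric space *V*, partitioned into sets $X_e$ for *e* ∈ *E*, with the following properties.

(a) Each $X_e$ is 1-connected. It consists of *N* objects called *beads* and, for each *u* ∈ *e*, one *rod at u*, of length ℓ and with *kL* + 1 objects.

(b) Every bead is at distance at least 1 from every other object. Every rod is at distance exactly 1 from some bead of the same $X_e$.

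(c) Distinct sets $X_e$ are at distance at least σ, and *V* is ℓ-connected.

(d) The union of the rods at one vertex has diameter at most 2ℓ. Rods at different vertices are at distance at least *L*.

**Lemma 3.2.** For every layout,

$$\min\{L,\ \ell w\}\ \le\ \mathrm{OPT}\ \le\ 3\ell w+d(V)/\sigma.$$

**Proof.** *The upper bound.* Choose *m* edges whose union has size *w*, and form the following clusters.

- For each vertex *u* in the union, take the rods at *u* of the chosen edges, together with one bead of a chosen edge at distance 1 from them. These *w* beads are distinct because *L* ≥ 3.
- Make every other bead of a chosen edge a singleton.
- Put all unchosen sets $X_e$ into one cluster.

There are *w* + (*mN* − *w*) + 1 = *k* clusters. Those of the first kind have diameter at most 2ℓ + 1 ≤ 3ℓ and split at least 1. The singletons cost nothing. The last cluster has ratio at most *d*(*V*)/σ.

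*The lower bound.* Consider a *k*-partition of cost less than *L*. By Lemma 3.1, each rod lies within one cluster. By (c), every cluster has split at most ℓ, so a cluster containing a rod has ratio at least 1. Thus fewer than *L* clusters contain rods.

Call *e* *broken* if $X_e$ meets at least two clusters, and let *b* be the number of broken edges. A cluster without a rod consists of beads of broken edges. Hence *mN* + 1 < *bN* + *L* ≤ (*b* + 1)*N*, which gives *b* ≥ *m*.

The broken edges therefore cover at least *w* vertices. For each such vertex, choose a rod at it that belongs to a broken edge. By (a), the cluster containing this rod has split at most 1, and so ratio at least ℓ. No cluster contains two of the chosen rods, since by (d) its ratio would be at least *L*. The cost is thus at least ℓ*w*. □

### 3.2 Points in the Plane

In this subsection, *r* = 2. The graph has vertices 1, …, ν and edges numbered 1, …, μ. The constructions work for both the Euclidean and the Manhattan distance.

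**Lemma 3.3.** In polynomial time, one can construct a planar point set, an integer *k* and a number ℓ such that ℓ*w* ≤ OPT ≤ 6ℓ*w*.

**Proof.** Put σ = ν², ℓ = μσ and *L* = νℓ. Assign to vertex *u* the interval $I_u=[2uL,\,2uL+\ell]$. Place $X_e$ on the horizontal line *y* = *e*σ. Its two rods span the intervals $I_u$ for *u* ∈ *e*. Its beads are at all integers in [0, (2ν + 1)*L*] outside these two intervals.

Every $X_e$ has *N* = (2ν + 1)*L* + 1 − 2(ℓ + 1) ≥ *L* beads. The rods at one vertex lie in a square of side ℓ, and different intervals are at least *L* apart. The beads with *x* = 0 join consecutive lines by steps of length σ. So this is a layout.

Moreover, *d*(*V*) ≤ 3ν*L* = 3ℓσ, and ℓ*w* ≤ *L* because *w* ≤ ν. Lemma 3.2 now gives both bounds. □

In the Davies–Bouldin index, a singleton pays for the diameters of its neighbors, so a different construction is needed.

**Lemma 3.4.** Let 2 ≤ κ ≤ ν and $m=\binom{\kappa}{2}<\mu$. In polynomial time, one can construct a planar point set and integers *k*, *D* such that:

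(a) if the graph has a κ-clique, some *k*-partition has *k*·DB ≤ 8κ*D*;

(b) every *k*-partition has *k*·DB ≥ *wD*/3.

**Proof.** Put *k* = μ + *m* + κ + 1, *h* = ν³ and *D* = ν⁸. The set $X_e$ consists of:

- a *bar* spanning [0, ν*D*] × {3*he*};
- for each *u* ∈ *e*, a *post* spanning {*uD*} × [3*he* + ν, 3*he* + *h*];
- for each *u* ∈ *e*, a *tip* at (*uD*, 3*he* + *h* + 1).

Bars and posts are rods with *k*ν*D* + 1 objects each. The whole set has height at most 3*h*μ ≤ *D*/ν² and diameter at most 2ν*D*.

(a) Make $X_e$ a cluster for each edge outside the clique. For the clique edges, make each tip a singleton, form one cluster from the posts at each vertex, and form one cluster from all the bars. This gives (μ − *m*) + 2*m* + κ + 1 = *k* clusters.

For a post cluster and the bar cluster, the quotient in (2) is at most 4ν*D*/ν = 4*D*. For a tip and a post cluster, it is at most *D*/ν². All other pairs are at distance at least *h*, so their quotients are at most 4*D*/ν². Since μ + *m* ≤ ν², the values *R*(*C*) sum to at most 4*D*(κ + 1) + 4*D* ≤ 8κ*D*.

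(b) If a bar or post meets two clusters, Lemma 3.1 gives *k*·DB ≥ ν*D* ≥ *wD*. Assume that none does. Call *C* *costly* if *R*(*C*) ≥ *D*, and *cheap* otherwise. Let *x* be the number of costly clusters. Two facts follow from (2).

- If a post and its bar lie in different clusters, both clusters are costly.
- If a tip and its post lie in different clusters, and the cluster of the post has diameter at least *D*, both clusters are costly.

Let *S* be the set of vertices *u* such that some costly cluster of diameter less than *D* contains a post at *u*. Such a cluster has posts at only one vertex, so |*S*| ≤ *x*.

Suppose that $X_e$ meets several clusters. By the two facts, the clusters containing its bar and its posts are all costly. A cheap cluster meeting $X_e$ must then contain one of its tips, and the vertex of that tip is in *S*.

Consequently, every $X_e$ meets at most two cheap clusters, and at most one unless *e* ⊆ *S*. If *S* spans *e*(*S*) edges, then *k* ≤ μ + *e*(*S*) + *x*, so *e*(*S*) + *x* ≥ *m*. Adding at most *x* edges to those spanned by *S* gives at least *m* edges on at most 3*x* vertices. Hence *k*·DB ≥ *xD* ≥ *wD*/3. □

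ETH states that 3-SAT has no subexponential-time algorithm [Impagliazzo & Paturi, 2001]. We use the following consequence.

**Lemma 3.5** [Manurangsi, 2017]**.** There is a constant *c*₀ > 0 with the following property. Under ETH, no polynomial-time algorithm, given a ν-vertex graph and an integer κ, distinguishes between these cases:

- the graph has a κ-clique;
- every κ vertices span at most $\binom{\kappa}{2}/\gamma$ edges, where $\gamma=\nu^{1/(\log\log\nu)^{c_0}}$.

**Theorem 3.1.** There is a constant *c* such that, under ETH, no deterministic polynomial-time algorithm approximates SRDS, or the minimum of the index (2), within a factor $n^{1/(\log\log n)^c}$. This holds for points in the plane under the Euclidean or the Manhattan distance, with *k* part of the input.

**Proof.** Take an instance of Lemma 3.5 and put $m=\binom{\kappa}{2}$. We may assume κ ≥ 2 and μ > *m*, since otherwise the instance is easy.

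In the first case, *w* ≤ κ. In the second, take *w* vertices spanning at least *m* edges. Then *w* ≥ κ, and a random κ-subset of them has expected edge density at least $m/\binom w2\ge\kappa^2/(2w^2)$. Hence $w\ge\kappa\sqrt{\gamma/2}$.

Lemmas 3.3 and 3.4 each give a gap of $\Omega(\sqrt\gamma)$ between the two cases. Their instances satisfy $\nu\le n\le\nu^{O(1)}$, so *c* = *c*₀ + 1 suffices. □

### 3.3 A Quadratic Barrier in General Metrics

The *Strongish Planted Clique Hypothesis* [Manurangsi et al, 2021] asserts that, for some constant δ ∈ (0, 1/2), no randomized algorithm running in time $\nu^{o(\log\nu)}$ distinguishes the following two distributions, with success probability at least 2/3 on each:

- the random graph *G*(ν, 1/2);
- the same random graph with a clique planted on $\lceil\nu^\delta\rceil$ random vertices.

**Lemma 3.6.** For every *r* ≥ 2 and integer ℓ ≥ 2, one can construct, in time polynomial in ℓ and the size of the hypergraph, a layout with *k* ≤ *mr*ℓ² and

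$$\ell\min\{\ell,w\}\ \le\ \mathrm{OPT}\ \le\ 8\ell w.$$

**Proof.** Put σ = ℓ and *L* = ℓ². Take a metric star with one leg of length *L* + ℓ for each vertex. The set $X_e$ lies in its own copy of the star. Its beads are the center and the points at depths 1, …, *L* − 1 on the legs *u* ∈ *e*. Its rods span the depths [*L*, *L* + ℓ] on these legs.

Define the distance between two objects as their distance in the star, plus ℓ if they lie in different copies. This is a metric. Definition 3.1 holds with *N* = *r*(*L* − 1) + 1, the copies being joined through their centers. Also *d*(*V*)/σ ≤ 2ℓ + 3 ≤ 5ℓ. Apply Lemma 3.2. □

The next lemma uses the randomized graph product [Berman & Schnitger, 1992], following its application to planted cliques in [Manurangsi et al, 2021]. We prove it with the parameters that we need.

**Lemma 3.7.** Fix *r* ≥ 3 and δ ∈ (0, 1/2). Put $\kappa=\lfloor\nu^{\delta/(4r)}\rfloor$, $\ell=\kappa^{r-1}$ and $m=\binom{\kappa}{r}$. A randomized algorithm running in time $\nu^{O((\log\nu)^{2/3})}$ maps a ν-vertex graph *G* to an *r*-uniform hypergraph such that, with probability 1 − o(1):

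(a) if *G* has a clique of size $\lceil\nu^\delta\rceil$, then |*E*| > *m* and *w* ≤ κ;

(b) if *G* is drawn from *G*(ν, 1/2), then no set of at most ℓ vertices contains *m* edges.

**Proof.** Put $h=\lceil(\log_2\nu)^{2/3}\rceil$ and $T=\lceil2\kappa\nu^{(1-\delta)h}\rceil$. Draw *T* independent uniform *h*-tuples of vertices of *G*. Form a graph *G*′ with one vertex for each draw. Join two draws if every entry of one is equal or adjacent in *G* to every entry of the other. The edges of the hypergraph are the *r*-cliques of *G*′.

(a) The number of draws lying entirely in the clique is binomial with mean at least 2κ. With probability 1 − o(1), it is at least κ + 1. These draws form a clique of *G*′.

(b) Put $a=\lfloor\delta h/4\rfloor$ and $q=\lceil\log_2\nu\rceil$. The probability that, for some *v* ≤ ℓ, some *v* draws contain fewer than *av* distinct vertices is at most

$$\sum_{v=1}^{\ell}\Big(T\,\nu^{a}\,(a\ell/\nu)^h\Big)^{v}\ \le\ \sum_{v\ge1}\nu^{-(\delta/2-o(1))hv}=o(1).$$

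Fix draws for which this does not happen; they are independent of *G*. For each set *S* of *v* ≤ ℓ draws, Hall's theorem lets us fix pairwise disjoint *a*-element subsets, one from each draw in *S*. If *qv* specified pairs in *S* are adjacent in *G*′, then *a*²*qv* specified distinct pairs are adjacent in *G*. So the probability that some such *S* spans at least *qv* edges of *G*′ is at most

$$\sum_{v\ge1}\big(T\,\ell^{2q}\,2^{-a^2q}\big)^v=o(1),$$

because $a^2=\Theta((\log\nu)^{4/3})$ and log *T* = O(*hq*).

Outside this event, every subgraph of *G*′ on at most ℓ vertices has a vertex of degree less than 2*q*. Deleting such vertices one at a time shows that it has at most $\ell(2q)^{r-1}$ cliques of size *r*. For large ν, this is less than *m* = Θ(κℓ). □

**Theorem 3.2.** Assume the Strongish Planted Clique Hypothesis, and fix 0 < ε < 1/3 and *b* ≥ 0. No randomized polynomial-time algorithm achieves either of the following with probability at least 1/2 on all metric instances with OPT ≥ 1:

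(a) cost $O(\mathrm{OPT}^{2-\varepsilon}\log^b n)$;

(b) cost $O(k^{1/3-\varepsilon}\log^b n)\cdot\mathrm{OPT}$.

**Proof.** Fix an integer *r* > 2/ε and apply Lemma 3.7. If |*E*| ≤ *m*, answer "not planted". Otherwise, apply Lemma 3.6. The resulting instance has OPT ≥ 1 and

$$n=\nu^{o(\log\nu)},\qquad \log n=\kappa^{o(1)},\qquad k=O(\kappa^{3r}).$$

With probability 1 − o(1), a graph without a planted clique is either rejected already or yields $\mathrm{OPT}\ge\ell^2=\kappa^{2r-2}$.

In the planted case, with probability 1 − o(1), we have $\mathrm{OPT}\le8\kappa^r$. Either guarantee then gives cost at most $\kappa^{2r-\varepsilon r+o(1)}$, which is less than $\kappa^{2r-2}$ for large ν.

Run the algorithm twice, and answer "planted" if either cost is below ℓ². This contradicts the hypothesis. □

## 4. The Proposed Algorithm

In Lemma 3.2, the clusters that are hard to find take small parts from many long blocks. Our algorithm rests on a limit to this behavior: if a cluster *C* has objects both inside and outside a set *A*, then *s*(*A*) ≤ *d*(*C*), and so

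$$d(A)\le\rho(A)\,d(C).\tag{3}$$

Thus, among blocks of ratio at most *t*, those crossed by *C* fit together in a region of diameter O(*t*)·*d*(*C*). We first show how to optimize over a laminar family of such regions, and then construct the family. Arithmetic operations, including sampling an exponential variable, are counted at unit cost.

### 4.1 An Exact Algorithm for Laminar Plans

Let ℋ be a laminar family of nonempty sets that contains *V* and all singletons. The *children* of a member are the maximal members properly contained in it. Every member other than a singleton is partitioned by its children.

**Definition 4.1.** A *plan* on ℋ consists of:

- a partition of *V* into members of ℋ∖{*V*}, called *pieces*, exactly *k* of which are *marked*;
- a set of members *H* of ℋ, called *hubs*, each with a *level* λ(*H*) > 0.

Every unmarked piece *A* must be contained in a hub *H* with λ(*H*) ≤ *s*(*A*). The *price* of the plan is

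$$\sum_{A\text{ marked}}\rho(A)+\sum_{H\text{ hub}}\Big(1+\frac{d(H)}{\lambda(H)}\Big).\tag{4}$$

**Lemma 4.1.** A plan can be converted in polynomial time into a *k*-partition whose cost is at most the price of the plan.

**Proof.** Make each marked piece a cluster. Assign each unmarked piece to a hub as in Definition 4.1. For each hub *H* that receives a piece, make the union of its pieces a cluster. This cluster has diameter at most *d*(*H*). Its split is at least λ(*H*), since each of its pieces has split at least λ(*H*).

There are now at least *k* clusters, and the excess is at most the number of hubs. Merge closest clusters until *k* remain. By Lemma 2.2, the terms equal to 1 in (4) pay for these merges. □

**Lemma 4.2.** A plan of minimum price can be found in polynomial time.

**Proof.** We may discard hubs that serve no piece, and raise each remaining level to the least split among the pieces served. So levels can be taken from Λ = {*s*(*A*) : *A* ∈ ℋ∖{*V*}}.

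For *H* ∈ ℋ, λ ∈ Λ ∪ {∞} and 0 ≤ *i* ≤ *k*, let *F*(*H*, λ, *i*) be the least price of partitioning *H* into pieces with exactly *i* marks. Here hubs contained in *H* may be bought, and a hub of level λ containing *H* is available free. Define *F*₀ in the same way, except that *H* itself may not be bought.

Then *F*₀(*H*, λ, *i*) is the least applicable value below, or ∞ if none applies:

- ρ(*H*), if *H* ≠ *V* and *i* = 1;
- 0, if *H* ≠ *V*, *i* = 0 and *s*(*H*) ≥ λ;
- the minimum of $\sum_c F(H_c,\lambda,i_c)$ subject to $\sum_c i_c=i$, if *H* has children $H_c$.

These cases correspond to *H* being a marked piece, an unmarked piece, or a union of smaller pieces. Among the hubs containing *H*, only the lowest level matters inside *H*. Hence

$$F(H,\lambda,i)=\min\Big\{F_0(H,\lambda,i),\ \min_{\lambda'\in\Lambda,\ \lambda'<\lambda}\big(1+d(H)/\lambda'+F_0(H,\lambda',i)\big)\Big\}.$$

There are O(*n*²*k*) states. The minimum over the $i_c$ is computed by adding one child at a time. The answer is *F*(*V*, ∞, *k*), and the plan is recovered by tracing back the choices. □

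### 4.2 An Approximation Algorithm for SRDS

Let *J* = {⌈log₂ *d*(*u*, *v*)⌉ : *u* ≠ *v*}. A *hierarchy* is a family of partitions $\Pi_j$ of *V*, for *j* ∈ *J*, such that $\Pi_j$ refines $\Pi_{j'}$ whenever *j* < *j*′. Their parts are called *cells*.

The next lemma applies the exponential-shift argument of [Miller et al, 2013; Miller et al, 2015] at every scale.

**Lemma 4.3.** Put β = 2 ln(2*n*³). One can sample a hierarchy in polynomial time such that:

(a) with probability at least 3/4, for all *j*, every cell of $\Pi_j$ has diameter at most $\beta2^j$;

(b) every fixed set *S* with $d(S)\le2^j$ meets at most e⁴ cells of $\Pi_j$ in expectation.

**Proof.** For *i* ∈ *J* and *c* ∈ *V*, draw independent exponential variables $\xi_{i,c}$ of mean $2^i$. At scale *i*, object *v* selects the center *c* that maximizes $\xi_{i,c}-d(v,c)$. Two objects share a cell of $\Pi_j$ if their selections agree at all scales *i* ≥ *j*.

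(a) There are at most *n*³/2 variables. With probability at least 3/4, all satisfy $\xi_{i,c}\le\beta2^{i-1}$. If *v* selects *c*, then $d(v,c)\le\xi_{i,c}$, because *v* could select itself. The diameter bound follows.

(b) Fix *x* ∈ *S* and a scale *i*. For each *c*, put

$$M_c=d(x,c)+\max_{c'\ne c}\big(\xi_{i,c'}-d(x,c')\big).$$

Apart from ties, which have probability zero, *x* selects *c* exactly when $\xi_{i,c}\ge M_c$. If any object of *S* selects *c*, the triangle inequality gives $\xi_{i,c}\ge M_c-2d(S)$. Since $M_c$ is independent of $\xi_{i,c}$,

$$\Pr[\xi_{i,c}\ge M_c-2d(S)]\le \mathrm e^{2d(S)/2^i}\Pr[\xi_{i,c}\ge M_c].$$

Summing over *c*, the expected number of centers selected by *S* at scale *i* is at most $\exp(2d(S)/2^i)$. The number of cells of $\Pi_j$ meeting *S* is at most the product of these numbers of centers over *i* ≥ *j*. By independence, its expectation is at most $\exp(\sum_{i\ge j}2^{j+1-i})\le\mathrm e^4$. □

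**Definition 4.2.** For *t* ≥ 0, let $\mathcal T_t$ consist of *V* and all blocks *A* ≠ *V* with ρ(*A*) ≤ *t*. Fix a representative object in each block. For $X\in\mathcal T_t$, *j* ∈ *J* and a cell $Z\in\Pi_j$, let *X*[*Z*, *j*] be the union of those children of *X* in $\mathcal T_t$ that have diameter at most $2^j$ and representative in *Z*. Let $\mathcal H_t$ consist of $\mathcal T_t$ and all nonempty sets *X*[*Z*, *j*].

The family $\mathcal H_t$ is laminar. For a fixed *X* and *j* ≤ *j*′, the set *X*[*Z*, *j*] is contained in *X*[*Z*′, *j*′] if *Z* ⊆ *Z*′, and is disjoint from it otherwise. Each of these sets is a union of children of *X*. It is therefore also nested with or disjoint from every member of $\mathcal T_t$, and every set constructed from another member.

**Lemma 4.4.** Let *t* ≥ 1, and let *Q* be a *k*-partition whose ratios are all at most *t*. With probability at least 1/2, the family $\mathcal H_t$ admits a plan of price O(β*t*)·cost(*Q*). If every cluster of *Q* is a block, it always admits a plan of price cost(*Q*).

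**Proof.** Make each cluster of *Q* that is a block a marked piece. This already proves the last assertion.

For every other cluster *C*, use its atoms as pieces and mark one of them. By Lemma 2.1, these atoms belong to $\mathcal T_t$, and ρ(*C*) ≥ 1. There are exactly *k* marked pieces, and their ratios sum to at most cost(*Q*).

It remains to provide hubs. Fix a cluster *C* that is not a block, and let *X* be the smallest member of $\mathcal T_t$ containing it. Then *C* ≠ *X*, and *C* meets at least two children of *X* in $\mathcal T_t$. Let $S_C$ be the union of the children that it meets. By (3), each has diameter at most *t*·*d*(*C*). Therefore

$$d(S_C)\le(2t+1)\,d(C)\le3t\,d(C).$$

Put $j=\lceil\log_2d(S_C)\rceil\in J$, so that $2^j\le6t\,d(C)$. Let $N_C$ be the number of cells of $\Pi_j$ meeting $S_C$. For each such cell *Z*, make *X*[*Z*, *j*], if nonempty, a hub of level *s*(*C*). If a set is made a hub more than once, keep its lowest level.

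Each atom of *C* is a member of $\mathcal T_t$ properly contained in *X*. It thus lies in one of the children forming $S_C$. That child has diameter at most $2^j$ and has its representative in $S_C$, so it lies in one of the new hubs. The atom has split at least *s*(*C*). Hence we have a valid plan.

Suppose that the event in Lemma 4.3(a) holds. Each hub made for *C* then has diameter at most $(\beta+2)2^j$. Its term in (4) is at most

$$1+6(\beta+2)\,t\,\rho(C)\le(6\beta+13)\,t\,\rho(C).$$

So the price is at most

$$\mathrm{cost}(Q)+(6\beta+13)\,t\sum_C N_C\,\rho(C),\tag{5}$$

where *C* ranges over the clusters of *Q* that are not blocks.

The sets $S_C$ do not depend on the hierarchy. By Lemma 4.3(b) and Markov's inequality, the sum in (5) is at most 4e⁴·cost(*Q*) with probability at least 3/4. Both events hold with probability at least 1/2. □

Fig. 1 gives the complete algorithm.

```
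Algorithm: SRDS_Partition
Input:  a metric space (V, d) and the number k of clusters.
Output: a partition of V into exactly k clusters.

best ← the single-linkage k-partition;
Compute all blocks and their ratios;
Sample a hierarchy (Lemma 4.3);
for each t in {ρ(A) : A is a block, A ≠ V}
    Build the laminar family H_t (Definition 4.2);
    Find a plan of minimum price on H_t (Lemma 4.2);
    Convert the plan into a k-partition P (Lemma 4.1);
    if cost(P) < cost(best) then best ← P;
end for
return best;
```

*Figure 1.* The algorithm for SRDS.

**Theorem 4.1.** On every metric instance, *SRDS_Partition* runs in polynomial time and returns a *k*-partition *P* with the following properties.

(a) If some optimal partition has all ratios below 1, then *P* is optimal. This holds in particular if OPT < 1.

(b) If *Q* is any *k*-partition with all ratios at most *t*, where *t* ≥ 1, then cost(*P*) = O(*t* log *n*)·cost(*Q*) with probability at least 1/2.

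(c) If OPT ≥ 1, then with probability at least 1/2, both cost(*P*) = O(OPT² log *n*) and $\mathrm{cost}(P)=O(\sqrt{n\log n})\cdot\mathrm{OPT}$ hold.

For Euclidean or Manhattan distances in fixed dimension, a deterministic version satisfies (a)–(c) with log *n* replaced by 1.

**Proof.** The loop runs fewer than 2*n* times, and each step takes polynomial time. For every real *t* ≥ 0, the family $\mathcal H_t$ equals one of the families tried.

Part (a) follows from Lemma 2.1 and the last assertion of Lemma 4.4, together with Lemmas 4.1 and 4.2. Part (b) follows in the same way from the first assertion of Lemma 4.4.

For (c), apply (b) to an optimal partition with *t* = OPT. By Lemma 2.2, we also have cost(*P*) ≤ *n*. The geometric mean of these two bounds is $O(\sqrt{n\log n})\cdot\mathrm{OPT}$.

In fixed dimension *b*, take $\Pi_j$ to be the partition by half-open dyadic cubes of side $2^j$. Cells have diameter at most $b2^j$, and a set of diameter at most $2^j$ meets at most $2^b$ of them. Thus (5) always holds with β = *b* and $N_C\le2^b$. □

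Repeating the randomized algorithm *q* times and keeping the best partition reduces the failure probability to at most $2^{-q}$.

## 5. Conclusion

Adding up cluster-wise ratios is very different from taking one global ratio of split to diameter. The global ratio has a metric 2-approximation. Under ETH, the sum and the Davies–Bouldin index (2) resist almost polynomial approximation factors, even in the plane.

The sum nevertheless has a guarantee governed by the quality of the best clustering. It is solved exactly when OPT < 1, and otherwise a randomized algorithm attains cost O(OPT² log *n*). Under the Strongish Planted Clique Hypothesis, the exponent 2 is optimal in general metrics.

We leave open whether the logarithm can be removed in general metrics, what the best ratio is as a function of *k* alone, and whether the index (2) has a comparable algorithm.
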